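# A Rank-One Fitting Method Governed by the Best Preconditioned Condition Number for Solving Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study equations $F(x)=0$ whose Jacobian is continuous, symmetric, bounded and uniformly nonsingular on all of $R^n$, and may be indefinite. Let $\kappa$ be the condition number of the system, and let $\kappa_*\le\kappa$ be its infimum over all constant left and right preconditioners. We give a variable metric method that uses only exact values of $F$ and is not told a preconditioner. For suitable values of its two parameters, it has the following properties: 1) The metric stays positive definite and changes finitely often; 2) The method converges from every starting point, and eventually halves the residual, measured in that metric, every $O(\kappa_*^2)$ evaluations; 3) If the Jacobian is also Lipschitz, the total number of evaluations is $\kappa_*^2$ times a polynomial in $n$ and in the logarithms of $\kappa$, the scaled Lipschitz constant and the accuracy.

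**Keywords:** Rank-One Update, Symmetric Nonlinear Equations, Global Convergence, Optimal Preconditioning, Evaluation Complexity

## 1. Introduction

We are concerned with the system

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

where $F$ is continuously differentiable and $J(x)=\nabla F(x)$ is symmetric, with singular values in $[m,M]$, $m>0$. Put $\kappa=M/m$ and $F_0=F(x_0)\ne0$, where $x_0$ is the starting point. If $J$ has a Lipschitz constant $L>0$, put $\Lambda=L\|F_0\|/m^2$.

Yuan, Wang and Wei [1] solve (1) with directions defined by

$$B_kd_k+\frac{F(x_k+\alpha_{k-1}F(x_k))-F(x_k)}{\alpha_{k-1}}=0,\qquad B_{k+1}=B_k+v_kv_k^T, \tag{2}$$

where $v_k$ is a multiple of $F(x_k)$. Their main theorem states that $\|F(x_k)\|\to0$. It gives no rate, and it shows no benefit from updating $B_k$. The difference quotient in (2) goes back to Li and Fukushima [2] and Gu, Li, Qi and Zhou [3], whose BFGS methods have global and asymptotically superlinear convergence.

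Several quantitative results are now available. For Lipschitz $J$, gradient descent on $\frac12\|F\|^2$ halves the residual in $O(\kappa^2+\Lambda)$ steps; see Abernethy, Lai and Wibisono [4]. The global phase of regularized Gauss–Newton methods takes $O(\Lambda)$ linearizations [5,6]. Su, Zhang and Zhao [7] recently obtained, on the whole space, a first-order bound that depends on the endpoints of the spectrum but not on $n$ or on a modulus of continuity of $J$. A bound free of $n$ must grow polynomially with $\kappa$, even for linear equations [8].

Both $\kappa$ and $\Lambda$ can be made arbitrarily large by a linear change of variables. The number

$$\kappa_*=\inf_{P,Q\ \rm invertible}\ \sup_x\|PJ(x)Q\|\cdot\sup_x\|(PJ(x)Q)^{-1}\| \tag{3}$$

does not have this defect. It is at most $\kappa$, and it equals 1 for linear equations. Can the updates of the metric be chosen so that $\kappa_*$ takes the place of $\kappa$? For strongly convex minimization, methods that compete with the best preconditioner are given in [9,10], and Jiang and Mokhtari [11] learn Jacobians of monotone equations. These analyses use convexity or monotonicity. For (1), there may be no preconditioner that makes $F$ strongly monotone (Section 4).

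We answer the question for systems that satisfy the bounds on $J$ throughout $R^n$. Theorem 3.1 compares our method with every fixed metric and needs only continuity of $J$. For Lipschitz $J$ and suitable parameters, Theorem 3.2 shows that $\|F(x)\|\le\varepsilon$ is reached in

$$O\!\left(\kappa_*^2\left[\ln\frac{\|F_0\|}{\varepsilon}+n^6\ln^4(2n\kappa+\Lambda)\right]\right) \tag{4}$$

evaluations of $F$. To our knowledge, this is the first bound for this class that is polynomial in $n$ and $\kappa_*$ and only polylogarithmic in $\kappa$ and $\Lambda$. It is aimed at badly scaled systems of moderate dimension. Our hypothesis is global, as in [7], whereas [1] imposes it on a convex set containing a level set. We do not claim that the exponents in (4) are optimal.

The method runs an iteration of type (2) until it produces evidence that the metric is wrong. This organization is borrowed from Carmon et al. [12]. The main difficulty is to turn such evidence into a pair of nearby points, where a Jacobian can be estimated. We do this by bisection in the range of $F$, and by subdividing triangles as in Goursat's proof of Cauchy's theorem. The metric is then corrected by rank-one terms. The correction is analysed in the Riemannian geometry of positive definite matrices, which is also used in operator scaling [13].

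Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and the constants in $O(\cdot)$ are absolute. Section 2 states the algorithm, Section 3 contains the proofs, and Section 4 gives examples.

## 2. Algorithm

The parameters are $K\ge4$ and $h>0$. For the current positive definite matrix $B$, write

$$|d|=(d^TBd)^{1/2},\qquad |p|_*=(p^TB^{-1}p)^{1/2}.$$

The *slope* of a pair of distinct points $(x,y)$ is $|F(y)-F(x)|_*/|y-x|$. The pair is *steep* if its slope exceeds $2$, and *flat* if its slope is less than $1/(4K)$.

The first procedure either halves the residual of the equation $F=b$ or returns a steep or flat pair.

**Procedure HALVE$(x,b)$.** Put $G=F-b$, $s=|G(x)|_*>0$, $v_0=x$ and $\sigma_0=0$. For $k=0,1,\dots$ do the following.

**H1:** Put $g_k=G(v_k)$. If $|g_k|_*\le s/2$, return the point $v_k$. If $k\ge1$ and $(v_{k-1},v_k)$ is steep, return this pair.

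**H2:** Put $u_k=v_k+\frac18B^{-1}g_k$ and $q_k=G(u_k)-g_k$. If $(v_k,u_k)$ is steep or flat, return this pair.

**H3:** If $|g_k|_*>2s$ or $\sigma_k>3s^2$, put $N=k$ and return the pair found by SEARCH.

**H4:** Put $v_{k+1}=v_k-\frac18B^{-1}q_k$ and $\sigma_{k+1}=\sigma_k+|q_k|_*^2$.

Let $I_\nu(a,a')$ be the composite trapezoidal rule, with $\nu$ equal pieces, for

$$\int_0^1G(a+t(a'-a))^T(a'-a)\,dt.$$

The *circulation* of an oriented polygon is the sum of $I_\nu$ over its sides.

**Procedure SEARCH.** Let $j_*$ be the least nonnegative integer with $2^{-j_*}s\|B^{-1}\|^{1/2}\le h$, and put $\nu=42N(j_*+1)$. As soon as two adjacent nodes of a computed quadrature form a steep pair, return that pair.

**S1:** Define

$$E_k=I_\nu(v_k,u_k)-\tfrac1{16}|g_k|_*^2+\tfrac1{20}\sigma_k. \tag{5}$$

Find $k<N$ with $E_{k+1}-E_k\ge(E_N-E_0)/N$ by bisecting the index interval $[0,N]$, each time keeping the part with the larger average increment.

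**S2:** Cut the oriented quadrilateral $v_k,v_{k+1},u_{k+1},u_k$ along a diagonal. Let $T_0$ be the triangle with the larger circulation.

**S3:** For $j=0,\dots,j_*-1$, cut $T_j$ at the midpoints of its sides into four equally oriented triangles. Let $T_{j+1}$ be one with the largest circulation.

**Procedure SHORTEN$(x,y)$.** Return the current pair as soon as $\|y-x\|\le h$. Start at R1 if the given pair is flat, and at R2 if it is steep.

**R1:** For $j=1,2,\dots$, put $\delta=|F(y)-F(x)|_*$ and $b=\frac12(F(x)+F(y))$. Starting from $z=x$, repeat $z:=\mathrm{HALVE}(z,b)$ until $|F(z)-b|_*\le\delta/(8j^2)$. Then replace $(x,y)$ by the longer of $(x,z)$ and $(z,y)$ in the norm $|\cdot|$. If HALVE returns a pair instead, replace $(x,y)$ by that pair. In this case pass to the next $j$ if it is flat, and go to R2 if it is steep.

**R2:** Repeatedly bisect the segment $[x,y]$, keeping a steep half.

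Given the short pair $(x,y)$, put $d=y-x$. Let $A_1$ be the symmetric part of the matrix with columns $(F(x+he_i)-F(x))/h$, and put $r=F(y)-F(x)-A_1d$. Powell's symmetric correction [14],

$$A=A_1+\frac{rd^T+dr^T}{\|d\|^2}-\frac{r^Td}{\|d\|^4}dd^T, \tag{6}$$

satisfies $Ad=F(y)-F(x)$. Let $Aw_i=\lambda_iBw_i$, where the $w_i$ are $B$-orthonormal. The new metric is

$$B_+=B+\sum_{i=1}^n(\gamma_i-1)(Bw_i)(Bw_i)^T,\qquad 
\gamma_i=\begin{cases}|\lambda_i|,&|\lambda_i|>1,\\ K|\lambda_i|,&|\lambda_i|<1/K,\\ 1,&\text{otherwise.}\end{cases} \tag{7}$$

**Metric Fitting Algorithm (MFA).**

**Step 0:** Choose $x_0$, $K$, $h$ and $\varepsilon\in[0,\|F_0\|)$. Put $B=I$.

**Step 1:** Among $x_0$ and the points returned so far in Step 2, let $x$ have the least $\|F(x)\|$.

**Step 2:** Call HALVE$(x,0)$. If it returns a point, call this point $x$; stop if $\|F(x)\|\le\varepsilon$, and otherwise repeat Step 2. If it returns a pair, go to Step 3.

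**Step 3:** Apply SHORTEN to the pair.

**Step 4:** Compute $A$ by (6), replace $B$ by (7), and go to Step 1.

**Remark 1.** Formula (7) has one rank-one term for each eigenvalue whose modulus lies outside $[1/K,1]$. In the basis $w_i$ we have $B_+=\mathrm{diag}(\gamma_i)$, so $B_+$ is positive definite whenever $A$ is nonsingular. We work in exact arithmetic and count evaluations of $F$. Each update also requires one symmetric eigendecomposition.

## 3. Convergence Analysis

**Assumption A.** $F$ is continuously differentiable on $R^n$. For every $x$, the matrix $J(x)$ is symmetric and its singular values lie in $[m,M]$, where $m>0$.

**Remark 2.** By Hadamard's theorem [15], $F$ is then a diffeomorphism of $R^n$. Thus (1) has a unique solution $x^*$, and $F^{-1}$ has Lipschitz constant $\sup_x\|J(x)^{-1}\|$. By symmetry, $F$ is a gradient.

For positive definite $W$, let $\kappa(W)$ be the product in (3) with $P=Q=W^{-1/2}$. The first two lemmas show that such preconditioners suffice, and that they need not be too ill-conditioned.

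**Lemma 3.1** Under Assumption A, $\kappa_*=\inf_W\kappa(W)$.

**Proof.** Given $P$ and $Q$, diagonalize $(P^TP)^{-1}$ and $(QQ^T)^{-1}$ by a common congruence. After rescaling, we get an invertible $T$ and a positive diagonal $E$ with $P^TP=TE^{-1}T^T$ and $QQ^T=TET^T$. Then $PJQ$ has the same singular values as $E^{-1/2}(T^TJT)E^{1/2}$.

This matrix is similar to the symmetric matrix $T^TJT$. Hence the singular values of $T^TJT$, being the moduli of its eigenvalues, lie between the extreme singular values of $PJQ$. Take $W=(TT^T)^{-1}$. ∎

**Lemma 3.2** Under Assumption A, there is a positive definite $W$ with $\kappa(W)\le8\kappa_*$ and $\mathrm{cond}(W)\le(n\sqrt\kappa)^{8n}$.

**Proof.** Multiply $F$ by a constant so that $M=1/m=\sqrt\kappa$. Take $W_0$ with $\kappa(W_0)\le2\kappa_*$, scaled so that both suprema in its definition equal $c=\kappa(W_0)^{1/2}\ge1$. In an orthonormal basis, $W_0=\mathrm{diag}(e^{2t_i})$.

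Put $R=\ln(n\sqrt\kappa)$, and let $U$ be the set of real numbers within distance $R$ of some $\pm t_i$. The functions

$$\varphi(t)=\int_0^t1_U,\qquad \psi(t)=t-\varphi(t)$$

are odd and nondecreasing, and $|\varphi|\le2nR$. Write $\varphi_i=\varphi(t_i)$ and $\psi_i=\psi(t_i)$. The matrix $W=\mathrm{diag}(e^{2\varphi_i})$ has condition number at most $e^{8nR}$.

Fix $x$, and put $X=W_0^{-1/2}JW_0^{-1/2}$ and $Y=W^{-1/2}JW^{-1/2}$. Then

$$Y_{ij}=X_{ij}e^{\psi_i+\psi_j}=J_{ij}e^{-\varphi_i-\varphi_j}.$$

Let $Z_{ij}=X_{ij}e^{-|\psi_i+\psi_j|}$. Since $e^{-|t|}$ is the characteristic function of the Cauchy distribution, $Z$ is an average of matrices $VXV$ with $V$ diagonal and unitary. Hence $\|Z\|\le c$.

If $\psi_i+\psi_j\le0$, then $Y_{ij}=Z_{ij}$. Otherwise $-t_j<t_i$ and $[-t_j,t_i]$ is not contained in $U$. This interval then contains $[t_i-R,t_i]\subset U$, so $\varphi_i+\varphi_j\ge R$ and

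$$|Y_{ij}-Z_{ij}|\le|Y_{ij}|\le\sqrt\kappa\, e^{-R}=1/n.$$

Therefore $\|Y\|\le c+1\le2c$. The same argument, applied to $J^{-1}$ and the numbers $-t_i$, gives $\|Y^{-1}\|\le2c$. Thus $\kappa(W)\le4c^2\le8\kappa_*$. ∎

We now fix a metric $W$ for comparison. The algorithm does not use it.

**Condition B.** $W$ is positive definite and is scaled so that $\sup_x\|W^{-1/2}J(x)W^{-1/2}\|=\frac12$. With $D=\|\log W\|_F$, the parameters satisfy $K\ge4\kappa(W)$, $0<h\le\|F_0\|$, and

$$\|J(x)-J(y)\|\le\omega:=\frac{e^{-2D}}{4K\sqrt n}\qquad\text{for all }x,y\in\mathcal B_3\text{ with }\|x-y\|\le h. \tag{8}$$

Here $\mathcal B_c$ is the closed ball with centre $x^*$ and radius $cKe^{3D}\|F_0\|$.

By continuity of $J$, (8) holds for every sufficiently small $h$. Under Condition B, the eigenvalues of $W^{-1}J(x)$ have moduli in $[2/K,1/2]$. By Remark 2,

$$\|x-y\|\le\tfrac12Ke^D\|F(x)-F(y)\|. \tag{9}$$

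Put

$$S=e^D\|F_0\|,\qquad \ell=D+\ln(2K\|F_0\|/h).$$

In Lemmas 3.3–3.6 we suppose that Assumption A and Condition B hold, and that the current metric satisfies

$$e^{-2D}I\preceq B\preceq e^{2D}I. \tag{10}$$

Property (10) is verified in Theorem 3.1. A call of HALVE is *admissible* if $|b|_*+3s\le3S$.

**Lemma 3.3** In an admissible call, all evaluated points lie in $\mathcal B_2$, and $O(K^2)$ evaluations are made outside SEARCH. A returned flat pair $(x,y)$ satisfies, with $\delta=|F(y)-F(x)|_*$,

$$\delta\le s/50,\qquad |F(x)|_*+4\delta\le3S. \tag{11}$$

**Proof.** If H4 is executed at index $k$, then $s/2<|g_k|_*\le2s$, $\sigma_k\le3s^2$, and

$$\frac{s}{64K}<|q_k|_*\le\tfrac14|g_k|_*\le\tfrac s2.$$

Hence H4 is executed $O(K^2)$ times, and $|v_{k+1}-v_k|\le s/16$. It follows that every $v_k$ which passes H1 has

$$|g_k|_*\le\tfrac{17}8s,\qquad |u_k-v_k|\le\tfrac{17}{64}s. \tag{12}$$

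Such a point has $|F(v_k)|_*\le3S$. Every evaluated point is within $|\cdot|$-distance $s/2$ of such a point, so it lies in $\mathcal B_2$ by (9) and (10).

For a flat pair, $\delta<\frac1{16}\cdot\frac{17}{64}s\le s/50$ and $|F(x)|_*\le|b|_*+\frac{17}8s$. This gives (11). ∎

**Lemma 3.4** If an admissible call invokes SEARCH, then SEARCH returns a steep pair after $O(K^2\ell^2)$ evaluations.

**Proof.** We have $N=O(K^2)$ and $j_*=O(\ell)$. The procedure computes $O(\ln(2N)+j_*)=O(\ell)$ quadratures, each with $O(K^2\ell)$ nodes. This gives the count. We suppose that it meets no steep pair and derive a contradiction.

For each computed quadrature, the piecewise linear interpolant of the integrand has slope at most $2|a'-a|^2$ in modulus. Therefore

$$\left|I_\nu(a,a')-G(a)^T(a'-a)\right|\le|a'-a|^2. \tag{13}$$

By (5), (13) and the test in H3,

$$E_0\le\tfrac5{64}s^2,\qquad E_N\ge\tfrac3{64}|g_N|_*^2+\tfrac1{20}\sigma_N\ge\tfrac3{20}s^2.$$

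So the index found in S1 satisfies $E_{k+1}-E_k\ge s^2/(14N)$.

Let $c$ be the circulation of the quadrilateral in S2. Put $q=q_k$, $d=v_{k+1}-v_k$, $p=g_{k+1}-g_k$ and $d'=u_{k+1}-u_k=d+\frac18B^{-1}p$. Since $(v_k,v_{k+1})$ is not steep,

$$|d|=\tfrac18|q|_*,\qquad |p|_*\le\tfrac14|q|_*,\qquad |d'|\le\tfrac5{32}|q|_*.$$

Using (13) and $|g_{k+1}|_*^2-|g_k|_*^2\ge2g_k^TB^{-1}p$, we obtain

$$\begin{aligned}
E_{k+1}-E_k&=c+I_\nu(u_k,u_{k+1})-I_\nu(v_k,v_{k+1})-\tfrac1{16}\left(|g_{k+1}|_*^2-|g_k|_*^2\right)+\tfrac1{20}|q|_*^2\\
&\le c+(g_k+q)^Td'-g_k^Td-\tfrac18g_k^TB^{-1}p+|d'|^2+|d|^2+\tfrac1{20}|q|_*^2\\
&=c+q^Td'+|d'|^2+|d|^2+\tfrac1{20}|q|_*^2\\
&\le c+\left(-\tfrac18+\tfrac1{32}+\tfrac{25}{1024}+\tfrac1{64}+\tfrac1{20}\right)|q|_*^2\le c.
\end{aligned}$$

Write the circulation of $T_j$ as $c_j4^{-j}s^2$. We have shown that $c_0\ge1/(28N)$. By (12) and $|d|\le s/16$, the sides of $T_j$ have $|\cdot|$-length at most $2^{-j}s$.

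The circulations of the four parts of $T_j$ add up to the circulation of $T_j$ computed with $I_{2\nu}$, because interior sides cancel. On $[0,1]$, the trapezoidal rule with $\nu$ pieces has error at most $\beta/(4\nu)$ for a $\beta$-Lipschitz function. Applied to the interpolant on the finer grid, this gives

$$|I_{2\nu}(a,a')-I_\nu(a,a')|\le|a'-a|^2/(2\nu).$$

Hence $c_{j+1}\ge c_j-3/(2\nu)$, and

$$c_{j_*}\ge\frac1{28N}-\frac{3j_*}{2\nu}=\frac3{2\nu}. \tag{14}$$

On the other hand, the sides of $T_{j_*}$ lie in $\mathcal B_2$ and have Euclidean length at most $h$. By (8) and (10), the derivative of the integrand along such a side has oscillation at most $\omega\|a'-a\|^2\le|a'-a|^2$. The trapezoidal error is at most this oscillation divided by $8\nu$. The three exact integrals sum to zero, because $G$ is a gradient. Thus $c_{j_*}\le3/(8\nu)$, contrary to (14). ∎

**Lemma 3.5** Applied to a pair returned by an admissible call, SHORTEN makes $O(K^2\ell^2)$ evaluations. It returns a pair in $\mathcal B_2$, of Euclidean length at most $h$, whose slope lies outside $[1/(2K),2]$.

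**Proof.** Consider stage $j$ of R1, and suppose that $|F(x)|_*+4\delta\le3S$. This holds initially by (11). The calls in this stage have $s\le\delta/2$ and $|b|_*\le|F(x)|_*+\delta/2$, so they are admissible. There are $O(\ln(2j))$ of them.

If a call returns a flat pair, then by (11) the supposition is preserved and $\delta$ falls by a factor of at least 100.

If a point $z$ is found, then $|F(z)-F(x)|_*$ and $|F(y)-F(z)|_*$ are both at most

$$\left(1+\frac1{4j^2}\right)\frac\delta2\le\frac58\delta.$$

The supposition is again preserved. The retained pair has length at least $|y-x|/2$, so the slope grows by a factor of at most $1+1/(4j^2)$.

The product of these factors over all $j$ is less than 2. Hence the slope stays below $1/(2K)$ throughout R1. In every stage $\delta$ is multiplied by at most $5/8$. Initially $\delta\le S$, and $\|y-x\|\le Ke^{2D}\delta$ by (9) and (10). So R1 has $O(\ell)$ stages, which cost $O(K^2\ell\ln\ell)$ evaluations outside SEARCH. SEARCH is invoked at most once, since it returns a steep pair and so ends R1.

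By the triangle inequality, one half of a steep pair is steep. A pair entering R2 lies in $\mathcal B_2$, so $O(\ell)$ bisections suffice. ∎

For the update we use two standard facts about positive definite matrices. First,

$$\varrho(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$$

is a metric that is invariant under congruence, and [16, Section 6.1]

$$\varrho(X,Y)\ge\|\log X-\log Y\|_F. \tag{15}$$

Second, for positive definite $X$, any matrix $A$ and $0\le t\le1$, the Heinz-type inequality [17] gives

$$\|X^tAX^t\|\le\|A\|^{1-t}\|XAX\|^t. \tag{16}$$

**Lemma 3.6** Let $A$ be computed from a pair as in Lemma 3.5. Then $B_+$ is positive definite and

$$\varrho(B_+,W)^2\le\varrho(B,W)^2-(\ln2)^2. \tag{17}$$

**Proof.** All points used in (6) lie in $\mathcal B_3$. By (8), $\|A_1-J(x)\|\le\sqrt n\,\omega$ and $\|r\|\le(\sqrt n+1)\omega\|d\|$. The correction in (6) has Frobenius norm at most $\sqrt2\|r\|/\|d\|$. Hence $\|A-J(x)\|\le4\sqrt n\,\omega$, and

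$$\|W^{-1/2}(A-J(x))W^{-1/2}\|\le1/K.$$

Thus $A$ is nonsingular, $B_+$ is positive definite, and

$$\|W^{-1/2}AW^{-1/2}\|\le1,\qquad\|W^{1/2}A^{-1}W^{1/2}\|\le K. \tag{18}$$

Put $Z=\mathrm{diag}(\ln\gamma_i)$. The slope $|Ad|_*/|d|$ lies outside $[1/(2K),2]$, so some $|\lambda_i|$ does too. Therefore $\|Z\|_F\ge\ln2$.

Statements (17) and (18) are invariant under a common congruence. We may therefore use the basis $w_i/\sqrt{\gamma_i}$. In this basis $B_+=I$, $B=e^{-Z}$, and $A$ is diagonal with $1/K\le|A_{ii}|\le1$. By (16) and (18), for $0\le t\le1$,

$$\pm A\preceq W^t,\qquad\pm A^{-1}\preceq KW^{-t}.$$

If $Z_{ii}>0$, then $|A_{ii}|=1$, so $(W^t)_{ii}\ge1$. Differentiating at $t=0$ gives $(\log W)_{ii}\ge0$. If $Z_{ii}<0$, then $|A_{ii}|=1/K$, so $(W^{-t})_{ii}\ge1$ and $(\log W)_{ii}\le0$.

Hence $\mathrm{tr}(Z\log W)\ge0$. By (15),

$$\varrho(B,W)^2\ge\|Z+\log W\|_F^2\ge\|Z\|_F^2+\|\log W\|_F^2\ge(\ln2)^2+\varrho(B_+,W)^2.\qquad∎$$

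We can now prove the main results.

**Theorem 3.1** Let Assumption A and Condition B hold. Then MFA is well defined and updates $B$ at most $D^2/(\ln2)^2$ times. If $\varepsilon>0$, it stops with $\|F(x)\|\le\varepsilon$ after

$$O\!\left(K^2\Big(1+\ln\frac{\|F_0\|}{\varepsilon}\Big)+D^2\left(n+K^2\ell^2\right)\right) \tag{19}$$

evaluations. If $\varepsilon=0$, it either stops at $x^*$, or the points returned in Step 2 converge R-linearly to $x^*$. After the last update, $|F(x)|_*$ is halved every $O(K^2)$ evaluations.

**Proof.** Initially $\varrho(B,W)=D$. Suppose that $\varrho(B,W)\le D$. Then $\varrho(B,I)\le2D$, which implies (10).

The point chosen in Step 1 has $|F(x)|_*\le S$, and Step 2 only decreases this quantity. So all calls in Step 2 are admissible. If one of them returns a pair, Lemmas 3.5 and 3.6 show that Steps 3 and 4 are well defined and that (17) holds. By induction, (10) always holds, and the number $U$ of updates is at most $D^2/(\ln2)^2$.

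After the last update, every call in Step 2 returns a point. Lemma 3.3 and (9) then give the assertions on halving and convergence.

Let $\varepsilon>0$. Each of the $U$ calls in Step 2 that return a pair costs $O(n+K^2\ell^2)$ evaluations, including the following Steps 3 and 4. By (10), $k$ successful calls with the same $B$ multiply $\|F(x)\|$ by at most $e^{2D}2^{-k}$. Step 1 restarts from the best point. Hence the total number of successful calls in Step 2 is at most

$$1+\log_2\frac{\|F_0\|}{\varepsilon}+\frac{2D(U+1)}{\ln2}.$$

Each costs $O(K^2)$ evaluations. Since $D\le\ell$, we have $D(U+1)=O(1+D^2\ell)$, and (19) follows. ∎

By Lemma 3.1, Condition B holds with $K=8\kappa_*$, a suitable $W$ and every sufficiently small $h$. So the eventual cost of $O(\kappa_*^2)$ evaluations per halving needs only Assumption A.

To bound the total cost, we normalize $F$ so that $m\le\frac12\le M$. This is achieved by dividing $F$ by twice any ratio $\|F(y)-F(x)\|/\|y-x\|$. It changes none of $\kappa$, $\kappa_*$ and $\Lambda$.

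**Theorem 3.2** Let Assumption A hold with $m\le\frac12\le M$, and let $J$ be $L$-Lipschitz. Put $\bar D=9n^{3/2}\ln(2n\kappa)$, and choose

$$32\kappa_*\le K\le64\kappa_*,\qquad h=\min\left\{\|F_0\|,\ \frac{e^{-2\bar D}}{4KL\sqrt n}\right\}.$$

Then, for $0<\varepsilon<\|F_0\|$, MFA finds $x$ with $\|F(x)\|\le\varepsilon$ within the number of evaluations given in (4).

**Proof.** Take $W$ from Lemma 3.2 and scale it as in Condition B. Then

$$m/\lambda_{\max}(W)\le\tfrac12\le M/\lambda_{\min}(W).$$

So $\lambda_{\max}(W)\ge1/\kappa$ and $\lambda_{\min}(W)\le\kappa$. Hence

$$D\le\sqrt n\,\ln\big(\kappa\,\mathrm{cond}(W)\big)\le\bar D, \tag{20}$$

and Condition B holds. Since $K\le64\kappa$ and $L\|F_0\|\le\Lambda$, we have $\ell=O(n^{3/2}\ln(2n\kappa+\Lambda))$. Substitution in (19) gives (4). ∎

**Remark 3.** a) The constants in Theorem 3.2 need not be known. Interleave the runs with $K=2^i$ and $h=2^{-2^j}\|F_0\|$, for $i\ge2$ and $j\ge1$. Give run $(i,j)$ a share of the evaluations proportional to $1/(ij)^2$, and discard any run that reaches an undefined step. One run satisfies Condition B with $K$ and $\ell$ of the orders used above. The cost (4) is multiplied by $O(i^2j^2)$, where $i=O(\ln(2\kappa_*))$ and $j=O(\ln(2n)+\ln\ln(3\kappa+\Lambda))$.

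b) Suppose that some $W$ with $\kappa(W)=O(\kappa_*)$ has $\mathrm{cond}(W)\le\kappa^{O(1)}$. With $K$ and $h$ chosen for this $W$, (19) and (20) replace $n^6$ in (4) by $n^2$.

c) If $\sup_x\|J(x)\|=\frac12$ and $K=4\kappa$, we may take $W=I$ and $D=0$. Then (19) becomes $O(\kappa^2(1+\ln(\|F_0\|/\varepsilon)))$, with no dependence on $n$. This is the regime of [7], and we claim no novelty for it.

## 4. Examples

The following examples are analytic. No numerical experiments were carried out.

**Example 1.** Suppose that Assumption A holds and that $\|J(x)-A\|\le\Delta$ for a fixed symmetric $A$ and some $\Delta>0$. The boundary value problem tested in [1] has this form. Take $P=(A^2+\Delta^2I)^{-1/2}$ and $Q=I$. Then $\|PJ\|\le2$ and

$$\|(PJ)^{-1}\|^2=\|J^{-1}(A^2+\Delta^2I)J^{-1}\|\le(1+\Delta/m)^2+(\Delta/m)^2.$$

Hence $\kappa_*\le2+4\Delta/m$. If $J$ is Lipschitz, the norm of $A$ enters (4) only through a logarithm.

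**Example 2.** In the plane, let

$$f(x)=x_1x_2\cos\phi(\|x\|)+\tfrac12(x_1^2-x_2^2)\sin\phi(\|x\|).$$

Here $\phi(r)$ is smooth, and equals $0$ near $r=0$, $\pi/2$ on some interval, and $\pi$ for large $r$. If $\phi$ varies slowly enough in $\ln r$, then $\nabla^2f$ is everywhere within $1/3$ of a reflection. Its singular values then lie in $[2/3,4/3]$.

For $t\ge2$ and $b\in R^2$, put $T=\mathrm{diag}(t,1/t)$ and $F(x)=T\nabla f(Tx)-b$. Then $\kappa_*\le2$, and $J$ takes the three values

$$\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}t^2&0\\0&-t^{-2}\end{pmatrix},\qquad\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$

Thus $\kappa\ge t^4$, and preconditioning by $J(0)^{-1}$ leaves $\kappa$ unchanged. The first and third values are opposite, so no linear preconditioning makes $F$ strongly monotone.

For a fixed value of $\|F_0\|$, both $\kappa$ and $\Lambda$ are polynomial in $t$. Bounds polynomial in $\kappa$ therefore grow like a power of $t$. Theorem 3.2 gives $O(\ln(\|F_0\|/\varepsilon)+\ln^4t)$ evaluations, with a constant depending only on $\phi$ and $\|F_0\|$.

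## 5. References

[1] G. Yuan, Z. Wang and Z. Wei, "A rank-one fitting method with descent direction for solving symmetric nonlinear equations," Int. J. Communications, Network and System Sciences, No. 6, pp. 555–561, 2009.

[2] D. Li and M. Fukushima, "A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 37, pp. 152–172, 1999.

[3] G. Gu, D. Li, L. Qi and S. Zhou, "Descent directions of quasi-Newton methods for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 40, pp. 1763–1774, 2002.

[4] J. Abernethy, K. A. Lai and A. Wibisono, "Last-iterate convergence rates for min-max optimization," arXiv:1906.02027, 2019.

[5] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," Optimization Methods and Software, Vol. 22, pp. 469–483, 2007.

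[6] N. Yudin and A. Gasnikov, "Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

[7] H. Su, L. Zhang and J. Zhao, "First-order optimization under uniform nondegeneracy: Geometry, computation, and information," arXiv:2609.06946, 2026.

[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," Journal of Complexity, Vol. 8, pp. 153–175, 1992.

[9] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," Advances in Neural Information Processing Systems, Vol. 36, 2023.

[10] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803, 2024.

[11] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

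[12] Y. Carmon, O. Hinder, J. C. Duchi and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," arXiv:1705.02766, 2017.

[13] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, "Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing," Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

[14] M. J. D. Powell, "A new algorithm for unconstrained optimization," in Nonlinear Programming, Academic Press, New York, 1970.

[15] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[16] R. Bhatia, Positive Definite Matrices, Princeton University Press, 2007.

[17] F. Kittaneh, "Norm inequalities for fractional powers of positive operators," Letters in Mathematical Physics, Vol. 27, pp. 279–285, 1993.
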